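# A polynomial-space approximation scheme with a triply logarithmic exponent for the 0–1 multi-objective knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known fully polynomial time approximation schemes (fptas) for the 0–1 multi-objective knapsack problem store a number of states that grows as a power of $1/\varepsilon$, and this limits the size of the instances they can solve. We show that these tables can be removed at a small cost in the exponent.

For every fixed number of objectives and $\varepsilon\le 1/16$, we give a randomized algorithm which, with high probability, outputs a reduced $(1+\varepsilon)$-approximation. Its running time is $(1/\varepsilon)^{O(\log\log\log(1/\varepsilon))}$ times a polynomial in the size of the instance. Its working memory, which excludes the write-only output, is polynomial in the size of the instance and in $\log(1/\varepsilon)$, with a degree independent of the number of objectives. Weights are arbitrary and the capacity is respected exactly. To our knowledge, the best previous exponent with such memory was $O(\log(1/\varepsilon))$.

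We obtain analogous bounds for the exact version and for integer programs with a fixed number of constraints. The scheme falls short of an fptas by the triple logarithm.

**Keywords:** multi-objective knapsack problem, approximation, dynamic programming, dominance relations, polynomial space.

## 1 Introduction

The efficient set of a multi-objective combinatorial problem is often too large to be computed. A standard remedy is a $(1+\varepsilon)$-approximation, that is, a set of feasible solutions which matches every efficient solution within a factor $1+\varepsilon$ on all objectives. For a fixed number $p$ of objectives there is such a set of polynomial size (Papadimitriou and Yannakakis, 2000). For the 0–1 multi-objective knapsack problem it can be computed by an fptas (Safer and Orlin, 1995; Erlebach et al., 2002).

These schemes rely on dynamic programming, with tables whose size grows like $(1/\varepsilon)^p$. Bazgan et al. (2009) made the approach practical by combining several dominance relations, and found that memory then becomes the limit. On their hardest instances they stop at 900 items and about $10^7$ stored states.

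Even for one objective, much more is known about time than about memory. The running time is at most nearly quadratic in $1/\varepsilon$ (Chen et al., 2024; Mao, 2024), whereas the classical space bounds are $O(n/\varepsilon)$ (Magazine and Oguz, 1981) and $O(n+1/\varepsilon^2)$ (Kellerer and Pferschy, 1999). It is thus natural to ask whether a table of states is needed at all.

Two techniques are known for avoiding a table with $N$ entries.

- The first is algebraic (Lokshtanov and Nederlof, 2010; Kane, 2010). It uses polynomial space, but its time is pseudo-polynomial in both the profits and the weights. Profits can be rounded, but weights cannot if the capacity is to be respected.
- The second splits the items in two and tries all intermediate states (Savitch, 1970). It accepts arbitrary weights and takes time $N^{O(\log n)}$. For integer programs with $d$ constraints, entries bounded by $\Delta$, and variables without upper bounds, Rohwedder and Węgrzycki (2024) obtain the time $(d\Delta)^{O(d(\log d+\log\log\Delta))}$. Their result does not cover 0–1 variables.

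We show that any entry of the knapsack table can be computed by a randomized algorithm in polynomial space and time $N^{O(\log\log\log N)}$, up to a polynomial factor, for 0–1 variables and arbitrary weights (Theorem 3). The approximation scheme follows (Theorem 4). For fixed $d$ we also replace $\log\log\Delta$ by $\log\log\log\Delta$ in the bound above, using randomization and allowing upper bounds (Corollary 2). These results are theoretical: the constants are very large and we report no experiments.

The proof has two parts. The first uses only the dominance of a heavier partial solution by a lighter one with the same profits. Solving a few random blocks of items yields a forecast of the optimal solution on all the other items. Used recursively, this gives the exponent $O(\log\log N)$.

The second part shows that a random block containing a $1/\mathrm{polylog}\,N$ fraction of the items can usually be solved exactly in time $N^{O(1)}$. The reason is that near-optimal changes in disjoint blocks can be combined freely, while there are only $N$ profit values. In most blocks, this forces the near-optimal solutions to have a strong additive structure at every precision of the weights. The algebraic technique can then process the weights one bit at a time.

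Several tools are borrowed. The use of samples follows the spirit of Clarkson (1995), of the halving rule (Littlestone, 1988), and of direct product decoding (Impagliazzo et al., 2010). Bit scaling is classical (Gabow, 1985), and hashing a small set of sums appears in Kaski et al. (2012). Proposition 5 is an argument of a standard type in additive combinatorics (Green and Ruzsa, 2007; Green and Sanders, 2008).

Section 2 gives definitions and two basic tools. Section 3 presents forecasts, and Section 4 the solution of random blocks. Section 5 derives the main results and compares them with other methods. We conclude in Section 6.

## 2 Preliminaries

Logarithms are to base 2. For numbers $c_k$ attached to the items and a set $X$ of items, we write $c(X)=\sum_{k\in X}c_k$. The symmetric difference is denoted by $\oplus$. Space means working memory, the output being write-only.

### 2.1 The 0–1 multi-objective knapsack problem

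An instance $I$, of size $|I|$, has a capacity $W$ and $n$ items. Item $k$ has a positive integer weight $w_k$ and nonnegative integer profits $v^k_1,\dots,v^k_p$. A set $X$ is feasible if $w(X)\le W$, and its value on objective $i$ is $f_i(X)=\sum_{k\in X}v_i^k$. We put $U=\max_i\sum_k v_i^k$ and assume $U\ge1$.

A set of feasible solutions is a *$(1+\varepsilon)$-approximation* if, for each feasible $X'$, it contains some $X$ with $(1+\varepsilon)f_i(X)\ge f_i(X')$ for all $i$. As in Bazgan et al. (2009), it is *reduced* if none of its members is at least as good as another one on all objectives. For $\varepsilon=0$ we obtain a *reduced efficient set*.

### 2.2 The lightest subset problem

Each entry of the usual table answers a question of the following form, where profit vectors are coded as integers.

**Definition 1 (Lightest subset problem)** *Given positive integers $a_1,\dots,a_n$, nonnegative integers $w_1,\dots,w_n$ and a target $t$, find a set $X$ with $a(X)=t$ that minimizes $w(X)$.*

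In Sections 2 to 4 we use the following conventions.

- $N=2^\lambda$ is the smallest power of two such that $N>\sum_k a_k$ and $N\ge2^{30}$. In particular $n<N$.
- We replace $w_k$ by $2^nw_k+2^{k-1}$, so that distinct sets have distinct weights. We then let $L$ be the number of bits of the total weight.
- For a set $A$ of items, $\mathrm{opt}(A,s)$ is the lightest $X\subseteq A$ with $a(X)=s$, if there is one.
- *Polynomial space* means polynomial in $n$, $L$ and $\lambda$.

Our procedures for $\mathrm{opt}(A,s)$ always return either a failure symbol $\bot$ or a set $X\subseteq A$ with $a(X)=s$. Their probability of success can therefore be amplified by repeating them and keeping the lightest answer. In the analysis we assume that $X^*=\mathrm{opt}(\{1,\dots,n\},t)$ exists.

The next statement is the usual dominance relation, in quantitative form.

**Proposition 1** *Let $X,C\subseteq A$ with $a(X)=s$. Then*
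$$0\le w(X\cap C)-w\big(\mathrm{opt}(C,a(X\cap C))\big)\le w(X)-w(\mathrm{opt}(A,s)).$$
*In particular, if $X=\mathrm{opt}(A,s)$, then $X\cap C=\mathrm{opt}(C,a(X\cap C))$.*

**Proof:** Replacing $X\cap C$ by $\mathrm{opt}(C,a(X\cap C))$ in $X$ gives a subset of $A$ with sum $s$. It is no lighter than $\mathrm{opt}(A,s)$. □

### 2.3 Searching without a table

We use the theorem of Kane (2010) that subset sum with numbers written in unary can be decided in deterministic logarithmic space. It has the following consequence. Consider three linear equations in $n$ binary variables, with integer data of absolute value at most $K$. We can find a solution, or decide that there is none, in time polynomial in $n$ and $K$ and space polynomial in $n$ and $\log K$. It suffices to merge the equations by positional notation, to complement the variables with negative coefficients, and to fix the variables one at a time.

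**Definition 2 (Budget family)** *A budget family on $A$ is a family $\mathcal B=\{X\subseteq A: c(X\oplus Y)\le b\}$, given by a set $Y\subseteq A$, nonnegative integer prices $c_k$ and a budget $b$.*

**Proposition 2** *There is a deterministic procedure with the following behavior. Its input consists of a budget family $\mathcal B$ with prices $c$, a set $Y'\subseteq A$, nonnegative integers $z_k$, $c'_k$ $(k\in A)$ and $z_0$ with $z(A),z_0<2^{L'}$, and an integer $K\ge\max\{n,c(A),c'(A)\}$.*

*(a) It runs in time polynomial in $K$ and $L'$, and in space polynomial in $n$, $L'$ and $\log K$. It returns $\bot$ or some $X\in\mathcal B$ with $z(X)=z_0$.*

*(b) If $z(X)$ takes at most $K$ values on $\mathcal B$, and $z_0$ is one of them, then it returns such a set $X$ with $c'(X\oplus Y')$ maximum.*

**Proof:** Let $q$ range over the first $KL'+1$ primes. For each $q$, consider all systems
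$$\sum_{k\in X}(z_k\bmod q)=r,\qquad c(X\oplus Y)=b',\qquad c'(X\oplus Y')=b'',$$
with $0\le r\le nq$, $r\equiv z_0 \pmod q$, $0\le b'\le\min\{b,K\}$ and $0\le b''\le K$. Compute one solution of each solvable system and discard it unless $z(X)=z_0$. Return the best remaining solution, if any. This gives (a).

Under the assumption of (b), at most $KL'$ primes divide one of the nonzero numbers $z(X)-z_0$, $X\in\mathcal B$. For any other prime, no solution is discarded, and an optimal set is found. □

## 3 Dominance and forecasts

We first define forecasts and a way of sampling items (Section 3.1). We then show how to recover a lightest subset from a forecast (Section 3.2).

### 3.1 Forecasts and samples

**Definition 3 (Forecast, loss)** *A forecast on $A$ is a vector $(\pi_k)_{k\in A}$ of multiples of $1/(4N)$ lying strictly between 0 and 1. It defines the distribution*
$$\pi(X)=\prod_{k\in X}\pi_k\prod_{k\in A\setminus X}(1-\pi_k)$$
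*on the subsets of $A$. The loss of $X$ is $-\log\pi(X)$.*

The loss is a sum of one term per item, and each term lies in $[0,2\lambda]$. A forecast on $A$ restricts to a forecast on any subset of $A$.

We *round* a probability $x\in[0,1]$ by taking the multiple of $1/(4N)$ nearest to $(1-1/N)x+1/(2N)$. Rounding turns any vector of probabilities into a forecast. The probability of each outcome of each item keeps at least a fraction $1-1/N$ of its value, so the loss of a set increases by at most 2.

**Definition 4 (Sample)** *Let $1\le m_0\le m\le|A|$. An $(m,m_0)$-sample of $A$ is drawn as follows. Choose $\tau$ uniformly in $\{0,\dots,m_0-1\}$, and a uniform subset $S\subseteq A$ of size $\tau$. For each $k\in A\setminus S$, choose a uniform subset $B_k\subseteq A$ of size $m$ containing $S\cup\{k\}$.*

**Proposition 3** *To each $B\subseteq A$ of size $m$, associate a nonnegative function $\varphi_B(S,k)$, possibly random with a law depending only on $B$. Suppose that, for a uniform $B$ listed in a uniform order $k_1,\dots,k_m$,*
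$$\mathbb E\sum_{\tau=0}^{m_0-1}\varphi_B(\{k_1,\dots,k_\tau\},k_{\tau+1})\le\Lambda .$$
*Then an $(m,m_0)$-sample satisfies $\mathbb E\sum_{k\in A\setminus S}\varphi_{B_k}(S,k)\le|A|\Lambda/m_0$.*

**Proof:** Fix $\tau$ and let $k$ be uniform in $A\setminus S$. By symmetry, $(S,k,B_k)$ has the same law as $(\{k_1,\dots,k_\tau\},k_{\tau+1},B)$. Multiply by $|A\setminus S|\le|A|$ and average over $\tau$. □

### 3.2 Recovering a lightest subset from a forecast

Algorithm 1 looks for $\mathrm{opt}(A,s)$ under the promise that its loss is at most $H\lambda$. It uses the parameters
$$g=\lceil H^{1/3}\rceil,\qquad H'=16g^2,\qquad m=\lceil|A|/g^2\rceil .$$

For $B\subseteq A$ and $0\le s'<N$, let $X_{B,s'}$ be the answer of the recursive call $\mathrm{Solve}(B,s',\pi,H')$, with $\bot$ replaced by the empty set. We define a distribution on the subsets of $B$ by
$$\nu_B(X)=\frac12\,\pi(X)+\frac1{2N}\,\big|\{s':X_{B,s'}=X\}\big|,\tag{1}$$
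where $\pi$ is restricted to $B$. A conditional probability under $\nu_B$ is computed in one pass over $s'$ with two counters, so the sets $X_{B,s'}$ are never stored.

**Algorithm 1:** $\mathrm{Solve}(A,s,\pi,H)$

1. If $H\le2^{60}$ or $A=\emptyset$, enumerate the subsets of $A$ of loss at most $H\lambda$. Return the lightest one with sum $s$, or $\bot$.
2. Otherwise, repeat the following $2\lambda$ times. Draw an $(m,m)$-sample of $A$ and, for each $\sigma\in\{0,\dots,N-1\}$:
   - (a) Let $Z=\mathrm{Solve}(S,\sigma,\pi,H')$. If $Z=\bot$, go to the next $\sigma$.
   - (b) Put $\pi'_k=1$ for $k\in Z$ and $\pi'_k=0$ for $k\in S\setminus Z$. For $k\in A\setminus S$, put $\pi'_k=\nu_{B_k}(k\in X\mid X\cap S=Z)$.
   - (c) Round $\pi'$ and call $\mathrm{Solve}(A,s,\pi',H')$.
3. Return the lightest set obtained in step 2(c), or $\bot$.

**Theorem 1** *For $H\ge4$, Algorithm 1 runs in time $N^{O(\log\log H)}L^{O(1)}$ and in space polynomial in $n$, $L$, $\lambda$ and $\log H$. If the loss of $\mathrm{opt}(A,s)$ is at most $H\lambda$, it returns this set with probability at least $1-N^{-2}$.*

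**Proof:** In step 1 we decide the items one at a time, depth first, and abandon a branch when its probability falls below $N^{-H}$. At most $N^H$ branches survive at each depth. This takes time $(NL)^{O(1)}$ and is always correct.

If $H>2^{60}$, then $H'\le32H^{2/3}\le H^{3/4}$. Hence the recursion has depth $O(\log\log H)$. Each call makes at most $2\lambda N(nN+2)\le N^4$ recursive calls, one after the other. This proves the bounds on time and space.

We prove the last statement by induction. Let $X^\circ=\mathrm{opt}(A,s)$, and let $\ell_B$ be the loss of $X^\circ\cap B$ under the restriction of $\pi$ to $B$. For a uniform $B$ of size $m$ we have
$$\mathbb E\ell_B=\frac m{|A|}\ell_A\le\frac{\ell_A}{g^2}+\frac{\ell_A}{|A|}\le(g+2)\lambda .$$
The events $k\in B$ are pairwise negatively correlated, and each item contributes at most $2\lambda$. Therefore
$$\mathbb E\ell_B^2\le(\mathbb E\ell_B)^2+2\lambda\,\mathbb E\ell_B\le4g^2\lambda^2 .$$

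By (1), $-\log\nu_B(X^\circ\cap B)$ is always at most $1+\ell_B$. It is at most $1+\lambda$ if $X^\circ\cap B$ is one of the sets $X_{B,s'}$. When $\ell_B\le H'\lambda$, this happens with probability at least $1-N^{-2}$, by Proposition 1 and the induction hypothesis. Since $\ell_B\le2\lambda n$, we get
$$\mathbb E\big[-\log\nu_B(X^\circ\cap B)\big]\le1+\lambda+\frac{\mathbb E\ell_B^2}{H'\lambda}+\frac{2\lambda n}{N^2}\le2\lambda.\tag{2}$$

Let $\varphi_B(S,k)$ be minus the logarithm of the probability, under $\nu_B$, of agreeing with $X^\circ$ on $k$, given agreement on $S$. Along any ordering of $B$, these quantities add up to $-\log\nu_B(X^\circ\cap B)$.

Consider the vector $\pi'$ that step 2(b) computes from $Z=X^\circ\cap S$. By (2) and Proposition 3, the expected loss of $X^\circ$ under this vector is at most $2\lambda|A|/m\le2g^2\lambda$. With probability at least $3/4$, its loss after rounding is thus at most $8g^2\lambda+2\le H'\lambda$.

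Moreover $\mathbb E\ell_S\le(g+2)\lambda$, so $\ell_S\le H'\lambda$ with probability at least $15/16$. Hence the iteration $\sigma=a(X^\circ\cap S)$ finds $X^\circ\cap S$ in step 2(a), and then $X^\circ$ in step 2(c), with probability at least $1-\frac14-\frac1{16}-2N^{-2}\ge\frac12$. All $2\lambda$ repetitions fail with probability at most $N^{-2}$. □

Under the forecast $\pi_k=1/2$, every set has loss $n<N$. Theorem 1 therefore already solves the lightest subset problem in time $N^{O(\log\log N)}L^{O(1)}$. To do better, we now produce a forecast of loss $\lambda^{O(1)}$ at a cost of only $(NL)^{O(1)}$.

## 4 Regular blocks

We define regular blocks and show that most blocks are regular (Section 4.1). We then attach prices to their items (Section 4.2) and use these prices to solve them exactly (Section 4.3). Finally we pass from blocks to the whole instance (Section 4.4).

### 4.1 Most blocks are regular

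For a *level* $j\in\{0,\dots,L\}$, put
$$w^j_k=\lfloor w_k/2^j\rfloor,\qquad z^j_k=a_k+Nw^j_k .$$
We call $z^j(X)$ the *state* of $X$ at level $j$. Since $a(X)<N$, it determines both $a(X)$ and $w^j(X)$.

A *block* is a nonempty set $A$ of items. For $s=a(X^*\cap A)$, let $\omega_j$ be the minimum of $w^j(X)$ over the sets $X\subseteq A$ with $a(X)=s$. The near-optimal solutions of the block at level $j$ are
$$F^j(A)=\{X\subseteq A:\ a(X)=s,\ w^j(X)\le\omega_j+n\}.$$

For $j<L$ and every $X$ we have $0\le w^j(X)-2w^{j+1}(X)\le n$. It follows that
$$2\omega_{j+1}\le\omega_j\le2\omega_{j+1}+n\qquad\text{and}\qquad F^j(A)\subseteq F^{j+1}(A).\tag{3}$$
Each $X\in F^j(A)$ also satisfies
$$w(X)\le2^j(\omega_j+2n)\le w(X^*\cap A)+2n2^j.\tag{4}$$

For a distribution $P$ on $\mathbb Z$, let $d_P(z)$ be the total variation distance between $P$ and its translate by $z$. The function $d_P$ is even and subadditive. We fix
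$$M=N^4,\qquad\eta=\frac1{12000\lambda^2},\qquad\kappa=\frac{8\lambda}{\eta^2}=O(\lambda^5).$$

**Definition 5 (Regular block)** *A block $A$ is regular if, for each level $j$, there is a distribution $Q$ on at most $M$ integers such that*
$$d_Q\big(z^j(X\cap C)-z^j(X^*\cap C)\big)\le\eta\qquad\text{for all }X\in F^j(A)\text{ and }C\subseteq A .$$

The following result is the main step. Its bound depends neither on the number of blocks nor on the number of levels.

**Proposition 4** *In any family of pairwise disjoint blocks, at most $\kappa$ blocks are not regular.*

**Proof:** A *move* of a block $A$ is a pair $(X,C)$ of subsets of $A$ with $a(X)=a(X^*\cap A)$. Its *cost* is $w(X)-w(X^*\cap A)$, which is nonnegative by Proposition 1. Its *shift* is $a(X\cap C)-a(X^*\cap C)$. *Applying* the move means replacing $X^*\cap A$ by $X$ in $X^*$.

We scan the moves of all blocks by nondecreasing cost, and maintain a distribution $P$, initially concentrated on 0. Suppose that the current move belongs to an unmarked block and that its shift $\alpha$ satisfies $d_P(\alpha)>\eta/2$. Then we *select* the move, mark its block, and replace $P$ by the average of $P$ and its translate by $\alpha$. Such an update never increases any value of $d_P$.

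*At most $\kappa$ blocks are marked.* Apply each selected move independently with probability $1/2$, and call the result $Z$. Let $\bar C$ be the union of the sets $C$ of the selected moves. Since these moves lie in disjoint blocks, $P$ is the law of $a(Z\cap\bar C)-a(X^*\cap\bar C)$. It is supported on at most $N$ integers, so its entropy is at most $\ln N\le\lambda$ nats.

An update increases the entropy by the mean of the Kullback–Leibler divergences of the two translates from their average. Each translate is at distance more than $\eta/4$ from this average. By Pinsker's inequality, the increase is at least $\eta^2/8$. Hence there are at most $\kappa$ updates.

*Every unmarked block $A$ is regular.* Fix a level $j$, and stop the scan just after all moves of cost at most $2n2^j$ have been examined. Let $P$, $Z$ and $\bar C$ refer to this moment. Let $T$ be uniform on $\{0,\dots,D-1\}$, where $D=8n^2/\eta$, and independent of $Z$. Define $Q$ as the law of
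$$z^j(Z\cap\bar C)-z^j(X^*\cap\bar C)+NT .$$

Let $X\in F^j(A)$ and $C\subseteq A$. By (4), the move $(X,C)$ has been examined, and it was not selected. Its shift $\alpha$ therefore satisfies $d_P(\alpha)\le\eta/2$.

Put $Z_0=Z$, and let $Z_1$ be obtained from $Z$ by also applying $(X,C)$. Put $C'=\bar C\cup C$ and $\sigma_e=a(Z_e\cap C')$ for $e=0,1$. The laws of $\sigma_0$ and $\sigma_1$ are at distance $d_P(\alpha)$.

Both sets $Z_e$ have sum $t$. Each results from at most $n$ moves of cost at most $2n2^j$, so $w(Z_e)\le w(X^*)+2n^22^j$. Define $\psi(\sigma)=\lfloor w(\mathrm{opt}(C',\sigma))/2^j\rfloor$. Proposition 1 gives
$$|w^j(Z_e\cap C')-\psi(\sigma_e)|\le2n^2.\tag{5}$$

Let $\zeta=z^j(X\cap C)-z^j(X^*\cap C)$. Up to a common translation by $z^j(X^*\cap C')$, the distribution $Q$ and its translate by $\zeta$ are the laws of
$$\sigma_e+N\big(w^j(Z_e\cap C')+T\big),\qquad e=0,1 .$$
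By (5), each of these laws is within $2n^2/D=\eta/4$ of the law of $\sigma_e+N(\psi(\sigma_e)+T)$. The two latter laws are within $d_P(\alpha)\le\eta/2$ of each other. Thus $d_Q(\zeta)\le\eta$.

Finally, (5) shows that $Q$ is supported on at most $N(D+4n^2)\le N^4$ integers. □

### 4.2 Prices

We write $e(x)=\exp(2\pi\mathrm ix)$, and $\|x\|$ for the distance from $x$ to the nearest integer. The first step is to find many frequencies that are nearly trivial on all the near-periods of a distribution.

**Proposition 5** *Let $Q$ be a distribution on at most $M$ integers, and let $q$ be a prime. At least a fraction $1/(2M^2)$ of the numbers $\theta\in\{0,1/q,\dots,(q-1)/q\}$ satisfy*
$$\|\theta z\|\le1/100\qquad\text{for every integer }z\text{ with }d_Q(z)\le2\eta.\tag{6}$$

**Proof:** For an integer $r\ge0$, let $E_r=\{z:d_Q(z)\le2\eta r\}$. Then $0\in E_r$ and $E_r+E_{r'}\subseteq E_{r+r'}$. If $r\le3000\lambda^2$, every $z\in E_r$ has $d_Q(z)\le1/2$, so it is a difference of two points of the support of $Q$. In this case $|E_r|\le M^2$.

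Since $1.01^{600\lambda}>M^2$, there is some $r<600\lambda$ with $|E_{r+1}|\le1.01\,|E_r|$. Let $\phi(\theta)$ be the mean of $e(\theta y)$ over $y\in E_r$.

For $z\in E_1$, both $E_r$ and $E_r+z$ lie in $E_{r+1}$. Their symmetric difference thus has at most $0.02\,|E_r|$ elements, which gives
$$|\phi(\theta)|\,|1-e(\theta z)|\le0.02 .$$
Since $|1-e(x)|\ge4\|x\|$, every $\theta$ with $|\phi(\theta)|\ge1/2$ satisfies (6).

The mean of $|\phi(\theta)|^{10\lambda}$ over $\theta$ is the probability that two independent sums of $5\lambda$ uniform elements of $E_r$ are congruent modulo $q$. These sums lie in $E_{3000\lambda^2}$, so this probability is at least $M^{-2}$. The numbers $\theta$ with $|\phi(\theta)|<1/2$ contribute at most $2^{-10\lambda}\le M^{-2}/2$ to the mean. As $|\phi|\le1$, the other ones form a fraction at least $1/(2M^2)$. □

The algorithm does not know $Q$, but it can test the consequence of (6) that it needs. Put $L'=L+\lambda+2$ and $h=32L'M^2$. Take the first $h$ primes larger than $h^2$. By Chebyshev's bounds, they are at most $2h^2$.

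Let $\Theta$ be the list of all fractions $r/q$, where $q$ is one of these primes and $0\le r<q$, counted with multiplicity. A nonzero integer $z$ with $|z|<2^{L'}$ has at most $L'$ prime divisors. Hence
$$0\le\frac1{|\Theta|}\sum_{\theta\in\Theta}e(\theta z)\le\frac{2L'}h=\frac1{16M^2}.\tag{7}$$

For a block $A$, a level $j$ and a set $Y\in F^j(A)$, define
$$c^\theta_k=\big\lceil50n\,\|\theta z^j_k\|\big\rceil,\qquad G=\{\theta\in\Theta:\ c^\theta(X\oplus Y)\le2n\text{ for all }X\in F^j(A)\},\tag{8}$$
$$c_k=\sum_{\theta\in G}c^\theta_k,\qquad\mathcal B^j=\{X\subseteq A:\ c(X\oplus Y)\le2n|G|\}.\tag{9}$$

**Proposition 6** *We have $F^j(A)\subseteq\mathcal B^j$. If $A$ is regular, then $z^j$ takes at most $16M^2$ values on $\mathcal B^j$.*

**Proof:** The inclusion follows by summing the inequalities in (8) over $\theta\in G$.

Let $A$ be regular and let $Q$ be given by Definition 5. We first show that every $\theta\in\Theta$ satisfying (6) belongs to $G$.

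Let $X\in F^j(A)$. For $k\in X\oplus Y$, let $r_k\in(-\frac12,\frac12]$ be congruent modulo 1 to $\theta z_k^j$ if $k\in X$, and to $-\theta z_k^j$ if $k\in Y$. For every $C\subseteq X\oplus Y$, subadditivity gives $d_Q(z^j(X\cap C)-z^j(Y\cap C))\le2\eta$. By (6), $\|r(C)\|\le0.01$. In particular $|r_k|\le0.01$ for each $k$.

Now add the positive numbers $r_k$ one at a time. The partial sum never exceeds $0.01$, since the first larger value would lie in $(0.01,0.02]$. The same holds for the negative numbers. Thus $\sum_k|r_k|\le1/50$, and $c^\theta(X\oplus Y)\le n+n$. This proves $\theta\in G$. By Proposition 5, $|G|\ge|\Theta|/(2M^2)$.

Let $\mathcal Z=\{z^j(X)-z^j(Y):X\in\mathcal B^j\}$. By (9) and the triangle inequality, for each $z\in\mathcal Z$ the mean of $\|\theta z\|$ over $\theta\in G$ is at most $1/25$. The mean of $\cos(2\pi\theta z)$ over $G$ is then at least $1-2\pi/25\ge1/2$. By the Cauchy–Schwarz inequality and (7),
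$$\frac{|\mathcal Z|^2}{8M^2}\le\frac1{|\Theta|}\sum_{\theta\in\Theta}\Big|\sum_{z\in\mathcal Z}e(\theta z)\Big|^2\le|\mathcal Z|+\frac{|\mathcal Z|^2}{16M^2}.$$
Hence $|\mathcal Z|\le16M^2$. □

### 4.3 Solving a regular block

The family $\mathcal B^j$ takes the place of the table of states. It contains all near-optimal solutions, it has few states, and it is described by one price per item. Algorithm 2 computes it level by level.

All searches use Proposition 2 with $K=\max\{16M^2(n+1),\,25n^2|\Theta|\}$.

**Algorithm 2:** $\mathrm{Block}(A,s)$

1. Let $\omega_L=0$, and let $\mathcal B^L$ be the family of all subsets of $A$.
2. For $j=L-1$ down to $0$:
   - (a) Search for the least $\omega_j\in\{2\omega_{j+1},\dots,2\omega_{j+1}+n\}$ such that some $Y\in\mathcal B^{j+1}$ has $z^j(Y)=s+N\omega_j$. If none is found, return $\bot$.
   - (b) For each $\theta\in\Theta$, maximize $c^\theta(X\oplus Y)$ over the sets $X\in\mathcal B^{j+1}$ with $z^j(X)=s+N\omega$ for some $\omega\in\{\omega_j,\dots,\omega_j+n\}$. Declare $\theta\in G$ if no value above $2n$ is found.
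   - (c) Define $\mathcal B^j$ by (9). The prices and $|G|$ are accumulated during (b), without storing $G$.
3. Return $Y$.

**Proposition 7** *Algorithm 2 is deterministic. On every input it runs in time $(NL)^{O(1)}$ and polynomial space. If $A$ is regular and $s=a(X^*\cap A)$, it returns $X^*\cap A$.*

**Proof:** We have $|\Theta|=(NL)^{O(1)}$ and $c^\theta_k\le25n$, so the bounds follow from Proposition 2(a).

For regular $A$ and this value of $s$, we show by downward induction that $\omega_j$ is computed correctly, that $F^j(A)\subseteq\mathcal B^j$, and that $z^j$ takes at most $16M^2$ values on $\mathcal B^j$. This holds for $j=L$, since $z^L=a$.

Assume that it holds for $j+1$. A state at level $j+1$ leaves at most $n+1$ possibilities for the state at level $j$. So $z^j$ takes at most $K$ values on $\mathcal B^{j+1}$, and Proposition 2(b) applies to all searches. By (3), $F^j(A)\subseteq\mathcal B^{j+1}$. Hence step (a) finds $\omega_j$ and a set $Y\in F^j(A)$, and step (b) computes exactly the set $G$ of (8). Proposition 6 completes the induction.

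At level 0, the set $Y$ has minimum weight. It equals $X^*\cap A$ by Proposition 1. □

### 4.4 From blocks to the whole instance

**Theorem 2** *There is a randomized algorithm, running in time $(NL)^{O(1)}$ and polynomial space, that lists at most $N$ sets of items. With probability at least $1/2$, one of them differs from $X^*$ in $O(\lambda^6)$ items.*

**Proof:** If $n<2048\kappa$, we list the empty set. Otherwise let $m=\lfloor n/(1024\kappa)\rfloor$, so that $n/m\le2048\kappa$.

For a block $B$ of size $m$, let $\mathcal L_B$ be the family of sets returned by $\mathrm{Block}(B,s)$ for $0\le s<N$. Call $B$ *bad* if $X^*\cap B\notin\mathcal L_B$. A uniform block can be obtained by drawing $1024\kappa$ disjoint blocks uniformly and choosing one of them at random. By Propositions 4 and 7, it is bad with probability at most $1/1024$.

The algorithm draws a set $S$ as in an $(m,\lceil m/2\rceil)$-sample of all items, and a uniform block $B_0\supseteq S$ of size $m$. For each $Z\in\mathcal L_{B_0}$, it lists the following set.

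- On $S$, the set agrees with $Z$.
- For each $k\notin S$, draw $16\lambda$ independent uniform blocks $B\supseteq S\cup\{k\}$ of size $m$. Each block *votes* for the decision on $k$ that is most frequent among the members of $\mathcal L_B$ agreeing with $Z$ on $S$. Item $k$ is decided by the majority of the votes.

Ties, including the case of an empty family, are resolved by excluding $k$. A vote requires one pass over $s$, so the bounds on time and space follow from Proposition 7.

Except with probability $1/1024$, some $Z\in\mathcal L_{B_0}$ agrees with $X^*$ on $S$. We analyze the votes obtained from $X^*\cap S$. For a given $S$ and a uniform block $B\supseteq S\cup\{k\}$, let $\beta_k$ be the probability that $B$ is bad. Let $\gamma_k$ be the probability that $B$ is not bad and votes wrongly.

Reveal the items of a block $B$ that is not bad, in any order. Each wrong vote at least halves the number of members of $\mathcal L_B$ that agree with $X^*$ on the revealed items. There are thus at most $\lambda$ wrong votes. By Proposition 3, $\mathbb E\sum_k\gamma_k\le2\lambda n/m$. With probability at least $7/8$, at most $128\lambda n/m$ items have $\gamma_k>1/8$.

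Let $\beta$ be the probability, given $S$, that a uniform block $B\supseteq S$ is bad. Since $\mathbb E\beta\le1/1024$, we have $\beta\le1/128$ with probability at least $7/8$. Fix such an $S$. Let $J=\{k\notin S:\beta_k>1/8\}$, $\xi=|B\cap J|$ and $\mu=\mathbb E\xi$. By negative correlation, $\mathbb E\xi^2\le\mu^2+\mu$. Therefore
$$\frac{\mu^2}{64}\le\big(\mathbb E[\xi\,\mathbf 1_{B\text{ bad}}]\big)^2\le\beta\,\mathbb E\xi^2\le\frac{\mu^2+\mu}{128},$$
and $\mu\le1$. Each item outside $S$ belongs to $B$ with probability at least $m/(2n)$, so $|J|\le2n/m$.

For every remaining item, each vote is wrong with probability at most $1/4$. By Hoeffding's inequality, all these items are decided correctly except with probability $n\exp(-2\lambda)\le1/8$.

Altogether, with probability at least $1/2$, one of the listed sets has at most $130\lambda n/m=O(\lambda^6)$ errors. □

## 5 The approximation scheme

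We combine the two previous sections (Section 5.1) and apply the result to the approximation version (Section 5.2) and to exact problems (Section 5.3). Section 5.4 compares the resulting bounds with those of other methods.

### 5.1 Solving the lightest subset problem

**Theorem 3** *Let $V=\max\{16,\sum_ka_k\}$. A randomized algorithm solves the lightest subset problem with probability at least $1/2$, in space polynomial in the size of the instance, and in time $V^{O(\log\log\log V)}$ times a polynomial in this size.*

**Proof:** For each set $Z$ listed by Theorem 2, put $\pi_k=1-1/(4N)$ if $k\in Z$, and $\pi_k=1/(4N)$ otherwise. The loss of $X^*$ is at most $2\lambda|Z\oplus X^*|+1$.

Run Algorithm 1 with this forecast and a suitable $H=O(\lambda^6)$, and keep the lightest answer over all $Z$. This finds $X^*$ with probability at least $(1-N^{-2})/2$, so two repetitions suffice. The bounds follow from Theorems 1 and 2, since $N=V^{O(1)}$ and $\log\log H=O(\log\log\log V)$. □

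### 5.2 The approximation version

The reduction is classical. Large items are rounded (Ibarra and Kim, 1975), and small items are handled by linear programming (Frieze and Clarke, 1984).

**Theorem 4** *Let $p\ge1$, $0<\varepsilon\le1$ and $V=(16p/\varepsilon)^p$. There is a randomized algorithm for the 0–1 multi-objective knapsack problem that outputs only feasible solutions and, with probability at least $1-2^{-n}$, outputs a reduced $(1+\varepsilon)$-approximation. It runs in space $(|I|+\log(1/\varepsilon))^{O(1)}$ and time*
$$V^{O(\log\log\log V)}\,(2+\log U)^{2p}\,|I|^{O(1)},$$
*where all implied constants are absolute. In particular, for fixed $p$ and $\varepsilon\le1/16$, the time is $(1/\varepsilon)^{O(\log\log\log(1/\varepsilon))}$ times a polynomial in $|I|$.*

**Proof:** Put $\delta=1/\lceil8p/\varepsilon\rceil$, $R=2/\delta^2$ and $k_0=2p/\delta$.

We enumerate the vectors $b$ in which each $b_i$ is either 0 or a power of two between 1 and $U$. Let $J=\{i:b_i>0\}$. Discard the items with $v^k_i\ge2b_i$ for some $i\in J$. A remaining item is *large* if $v_i^k>\delta b_i$ for some $i\in J$, and *small* otherwise.

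A large item receives the rounded profits $\hat v^k_i=\lfloor v^k_i/(\delta^2b_i)\rfloor\le R$, for $i\in J$. Among the large items with the same rounded vector, we keep only the $k_0$ lightest. This leaves $n'\le k_0(R+1)^p$ large items.

A *guess* consists of $b$, an integer $c$ with $0\le c\le\min\{k_0,n'\}$, and two vectors $t,y\in\{0,\dots,R\}^J$. There are at most $(2+\log U)^pV^{O(1)}$ guesses. For each guess we compute two sets.

1. The lightest set of $c$ kept large items with rounded profit vector $t$. To find it, apply Theorem 3 to
$$a_k=1+(n'+1)\sum_{i\in J}\hat v_i^k(k_0R+1)^{i-1}$$
with target $c+(n'+1)\sum_{i\in J}t_i(k_0R+1)^{i-1}$. Reduction modulo $n'+1$ shows that a set reaching this target has $c$ items. No carry can then occur, so its rounded profit vector is $t$. Here $\sum_ka_k=V^{O(1)}$.

2. A set of small items. Minimize $\sum_kw_kx_k$ over the small items, subject to $\sum_kv_i^kx_k\ge y_i\delta b_i$ for $i\in J$ and $0\le x_k\le1$. Compute an optimal vertex by a deterministic polynomial algorithm, and keep the items with $x_k=1$. At most $p$ variables are fractional.

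If both sets exist and their union is feasible, this union is the *candidate* of the guess.

We show that the candidates form a $(1+\varepsilon)$-approximation. Let $X'$ be feasible. Choose $b_i=0$ if $f_i(X')=0$, and $b_i\le f_i(X')<2b_i$ otherwise. No item of $X'$ is discarded.

Each large item of $X'$ contributes more than $\delta$ to $\sum_{i\in J}f_i(X')/b_i<2p$, so $X'$ has at most $k_0$ large items. They can be exchanged for kept items with the same rounded vectors, without increasing the weight. Let $c$ be their number and $t$ their total rounded profit. Let $y_i$ be the profit of the small items of $X'$ on objective $i$, divided by $\delta b_i$ and rounded down.

For this guess, the two computed sets are no heavier than the large and the small part of $X'$, respectively. Their union $X$ is therefore feasible. For $i\in J$ we have
$$f_i(X)\ge f_i(X')-(k_0\delta^2+\delta+p\delta)b_i\ge(1-4p\delta)f_i(X')\ge\frac{f_i(X')}{1+\varepsilon}.$$
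For $i\notin J$ there is nothing to prove.

To obtain a reduced set without storing it, we recompute all candidates for each guess. We output the current candidate only if no candidate has a criterion vector that is at least as large and different, and no earlier candidate has the same vector.

Each call to Theorem 3 is repeated $(|I|+\log(1/\varepsilon))^{O(1)}$ times, so that all calls are correct with probability at least $1-2^{-n}$. The lightest subset is unique after the tie-breaking of Section 2.2. On this event, every recomputation thus gives the same candidate, and the output is a reduced $(1+\varepsilon)$-approximation. Only two guesses and their candidates are stored at any time. □

### 5.3 The exact version and integer programs

**Corollary 1** *Let $V=\max\{16,(U+1)^p\}$. A reduced efficient set of the 0–1 multi-objective knapsack problem can be output, with probability at least $1-2^{-n}$, in space $|I|^{O(1)}$ and time $V^{O(\log\log\log V)}|I|^{O(1)}$.*

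**Proof:** Delete the items whose profits are all zero, and put $a_k=\sum_iv_i^k(U+1)^{i-1}$. Apply Theorem 3 to every target smaller than $(U+1)^p$. Keep the feasible answers and filter them as in the proof of Theorem 4. □

**Corollary 2** *Fix $d$. Consider $\min\{cx:Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^n\}$ with integer data, where $A$ has $d$ rows and entries of absolute value at most $\Delta$, with $\Delta\ge16$. This program can be solved, with probability at least $1/2$, in polynomial space and in time $\Delta^{O(\log\log\log\Delta)}$ times a polynomial in its size.*

**Proof:** Let $\bar x$ be an optimal vertex of the linear relaxation. By Eisenbrand and Weismantel (2020), a feasible program has an optimal solution within $\ell_1$-distance $d(2d\Delta+1)^d$ of $\bar x$. This solution is within distance $D=d(2d\Delta+1)^d+d$ of $x^0=\lfloor\bar x\rfloor$.

Write $x=x^0+y^+-y^-$, with $0\le y_k^+\le\min\{D,u_k-x_k^0\}$ and $0\le y_k^-\le\min\{D,x_k^0\}$. Delete the new variables whose upper bound is zero. Among those with the same column, keep the $D$ cheapest. This preserves the optimal value, since some optimal solution uses at most $D$ units in total.

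Split each remaining variable into $O(\log D)$ binary variables, and merge the rows by positional notation. We obtain a single equation with coefficients $a_k$ such that $\sum_k|a_k|=\Delta^{O(1)}$. Complement the variables with $a_k<0$, and fix those with $a_k=0$ according to the sign of their cost. Finally, add a large multiple of the equation to the objective to make all costs nonnegative. Theorem 3 now applies. □

Programs without upper bounds that have an optimal solution are also covered, since they have one of polynomial size.

### 5.4 Comparison with other methods

Table 1 summarizes the dependence on $\varepsilon$. The last three rows use the reduction of Section 5.2.

**Table 1:** Approximation schemes for fixed $p$ (factors polynomial in $|I|$ are omitted)

| method | time | memory | capacity |
|---|---|---|---|
| Erlebach et al. (2002), Bazgan et al. (2009) | $(1/\varepsilon)^{O(1)}$ | $(1/\varepsilon)^p$ | respected |
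| algebraic method with rounded weights | $(1/\varepsilon)^{O(1)}$ | $\log^{O(1)}(1/\varepsilon)$ | up to $(1+\varepsilon)W$ |
| splitting the items in two | $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ | $\log^{O(1)}(1/\varepsilon)$ | respected |
| forecasts alone (randomized) | $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ | $\log^{O(1)}(1/\varepsilon)$ | respected |
| Theorem 4 (randomized) | $(1/\varepsilon)^{O(\log\log\log(1/\varepsilon))}$ | $\log^{O(1)}(1/\varepsilon)$ | respected |

## 6 Conclusions

We asked whether approximating the 0–1 multi-objective knapsack problem requires a table of states. With randomization, the table can be replaced by forecasts and prices, each consisting of one number per item, at the cost of a triple logarithm in the exponent. The capacity is respected exactly, and the memory is polynomial even when the number of objectives is part of the input.

We have not obtained an fptas with this memory, and its existence remains open. Theorem 2 locates the remaining difficulty. All but $O(\log^6N)$ decisions can be found in pseudo-polynomial time, within a list of $N$ candidates, and the triple logarithm is spent only on the remaining ones. It would also be interesting to remove the randomization, which is used only to draw blocks, and to find out whether forecasts can reduce the memory of practical implementations.
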